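# A Short Proof of a Corrected PAoI Violation Bound for Randomized Scheduling with Long Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Lin, Lu, Hsu, and Huang, which bounds the peak Age of Information (PAoI) violation probability of periodic sources under randomized scheduling. It assumes i.i.d. transmission times and a sampling period long enough that each batch of packets is delivered before the next one arrives. The printed statement is false, because the last step of its proof moves a factor $n$ into an exponent. We give a short, self-contained proof of the bound with that factor restored, under the same assumptions. Representing the scheduler by exponential clocks yields the exact moment generating function of PAoI as a single integral, and hence a sharper bound. The proof needs neither a waiting-time recursion nor any fact about the Wallenius distribution.

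## I. Introduction

Age of Information (AoI) measures how old a receiver's latest knowledge of a source is. It is a standard design criterion for monitoring and control networks, where acting on stale data can be costly [1].

Much of the literature concerns average age. For one source, [2] studied how often updates should be generated. For several sources sharing a channel, [3] gave scheduling policies with guarantees on average age.

An average says little about rare, long gaps between updates, so other work bounds the tail of the age. For one periodic source, [4] treated the peak age (PAoI) in a D/G/1 queue and [5] treated one-hop and two-hop systems. For several periodic sources, [6] analyzed a deterministic schedule.

The closest work is that of Lin, Lu, Hsu, and Huang [7], whose scheduler picks a non-empty queue with probability proportional to its weight. Their main result, [7, Theorem 1], bounds the PAoI violation probability when the sampling period is long. Their proof, the only earlier one we know, derives a waiting-time recursion involving busy time, idle time, and preempted packets, and reduces it to a bound on PAoI. It then applies the Chernoff bound, splits according to the sources served earlier, and imports the multivariate Wallenius formula [8] for the probability of each case. Its last step replaces $ne^{F}$ by $e^{nF}$, which makes the printed statement false (Remark 1).

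Our contribution is a simpler proof of the bound as it stands before that step, for all positive weights, all thresholds, and any number of sources. We give each source an exponential clock and condition on the clock of the source under study. Its delay then becomes a sum of independent terms, so its moment generating function is a product. This already gives a tail bound, and multiplying out the product shows that it improves the corrected bound of [7].

The tools are classical. The exponential representation of weighted sampling without replacement is described, with its history, in [9, Sec. 2.2.2]. Conditioning on one item's clock to find its position is the device of Fill and Holst [10] for move-to-front lists, and related product integrals appear in [11]. The Chernoff step is the same as in [7]. What we add is the use of the clock argument for this PAoI bound.

## II. System Model and Problem Formulation

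We recall the model of [7] in Section II-A and its performance measures in Section II-B.

### A. Network Model

There are $n$ sources and one base station (BS), which starts empty. At each time $0,b,2b,\dots$, every source generates one packet. We call these $n$ packets a *batch*. Each source has a queue with room for one packet, and a new packet replaces a waiting one. The BS sends one packet at a time, without interruption. A delivery that coincides with an arrival is counted as preceding it.

The $k$-th delivered packet of source $i$ is called update $(i,k)$, and its transmission time is $V_i(k)\ge 0$. These times are i.i.d. and independent of the scheduler's randomness. Write

$$
\Lambda(\theta)=\log \mathbb E\big[e^{\theta V_i(k)}\big],\qquad z=e^{\Lambda(\theta)} .
$$

Throughout, $\theta$ ranges over the positive numbers with $\Lambda(\theta)<\infty$, which are assumed to exist. In particular, $z\ge1$.

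### B. Peak Age of Information and Problem Formulation

Let $S_i(k)$ and $D_i(k)$ be the arrival and delivery times of update $(i,k)$. For $k\ge2$, its PAoI is

$$
A_i(k)=D_i(k)-S_i(k-1). \tag{1}
$$

**Definition 1** (PAoI violation probability). The violation probability at threshold $x>0$ is $\Pr(A_i(k)\ge x)$.

**Definition 2** (Asymptotic decay rate). For a sequence of systems indexed by $n$, the decay rate at threshold $nx'$ is $\liminf_{n\to\infty}-\frac1n\log\Pr(A_i(k)\ge nx')$.

## III. Randomized Scheduling Policy & PAoI Analysis

Section III-A describes the policy, and Section III-B identifies the bound to be proved. Section III-C states the main result. Section III-D briefly treats short sampling periods.

### A. Randomized Scheduling Policy

Fix positive weights $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ with sum $1$. Whenever the BS is free and the set $R$ of non-empty queues is not empty, it serves $j\in R$ with probability $\mu_j/\sum_{r\in R}\mu_r$.

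### B. PAoI Analysis

The *long sampling period case* is the assumption that, almost surely, every batch is fully delivered before the next one arrives.

Fix a source $i$. For $Y\subseteq\{1,\dots,n\}\setminus\{i\}$, put

$$
d_Y=1-\sum_{j\in Y}\mu_j,\qquad g(Y)=\int_0^1\prod_{j\in Y}\big(1-t^{\mu_j/d_Y}\big)\,dt .
$$

This is the Wallenius integral of [7, Eq. (7)], with the misprinted index in the exponent, $\mu_i$, read as $\mu_j$. We use it only as notation. For $0\le\ell\le n-1$, put

$$
p_\ell=\sum_{Y:\,|Y|=\ell}\frac{\mu_i}{d_Y}\,g(Y),\qquad f_i(\ell,n,\boldsymbol\mu)=(\ell+2)\Lambda(\theta)+\log p_\ell , \tag{2}
$$

and let $F_i(\theta)=\max_{0\le \ell\le n-1} f_i(\ell,n,\boldsymbol\mu)$.

Step (e) of [7, Appendix C] reaches the bound

$$
\Pr(A_i(k)\ge x)\le n\,e^{-\theta(x-b)+F_i(\theta)} . \tag{3}
$$

The next line there rewrites the right side as

$$
e^{-\theta(x-b)+nF_i(\theta)}, \tag{4}
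$$

and [7, Theorem 1] is printed with the infimum of (4) over $\theta$. The two expressions are not equal, and Remark 1 shows that (4) is not a valid bound in general. The statement to be proved is therefore (3), for every $\theta$.

### C. PAoI Analysis for Long Sampling Period Case

Define

$$
M_i(\theta)=z\int_0^\infty \mu_i e^{-\mu_i s}\prod_{j\ne i}\Big[e^{-\mu_j s}+z\big(1-e^{-\mu_j s}\big)\Big]\,ds . \tag{5}
$$

**Theorem 1.** *In the long sampling period case, for every positive weight vector $\boldsymbol\mu$, every source $i$, and every $k\ge2$,*

$$
\mathbb E\big[e^{\theta(A_i(k)-b)}\big]=M_i(\theta)=\frac1z\sum_{\ell=0}^{n-1}e^{f_i(\ell,n,\boldsymbol\mu)} . \tag{6}
$$

*Consequently, for every $x>0$,*

$$
\Pr(A_i(k)\ge x)\le\inf_\theta e^{-\theta(x-b)}M_i(\theta)\le n\exp\Big(-\sup_\theta\big\{\theta x-\theta b-F_i(\theta)\big\}\Big). \tag{7}
$$

*Proof:* See Appendix A, which contains the whole argument. ∎

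By (6), the middle term of (7) is the exact Chernoff bound. At each $\theta$, it improves on (3) by a factor of at least $z$.

**Remark 1** (The printed form). Letting $\theta\downarrow0$ in (6) gives $\sum_\ell p_\ell=1$. Each $p_\ell$ is positive, so for $n\ge2$ the expression (4) tends to $(\max_\ell p_\ell)^n<1$. Yet $\Pr(A_i(k)\ge b)=1$. The printed statement thus fails at $x=b$ for every $n\ge2$ and every weight vector.

It can also fail for $x>b$. Take two sources with equal weights, unit transmission times, $b=3$, and $x=5$. The violation probability is $1/2$, while the infimum of (4) is at most $1/4$.

Passing from (3) to (4) is a valid inequality exactly when $(n-1)F_i(\theta)\ge\log n$. At every such $\theta$, Theorem 1 gives (4) as well.

The decay rate follows at once, without the monotonicity claim [7, Lemma 4].

**Corollary 1.** *Fix the transmission time distribution, let $b=nb'$, and suppose the long sampling period case holds for every $n$. For any sequence of positive weight vectors, the decay rate at threshold $nx'$ is at least*

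$$
\sup_\theta\big\{\theta x'-\theta b'-\bar f_i(\theta)\big\},\qquad\text{where}\quad \bar f_i(\theta)=\limsup_{n\to\infty}\frac{F_i(\theta)}n\le\Lambda(\theta).
$$

*Proof:* See Appendix B. ∎

Here $\bar f_i$ is our reading of the symbol $f_i(\infty,\infty,\boldsymbol\mu)$ in [7, Corollary 1].

As an almost sure condition, the long period assumption forces the transmission times to be bounded. For unbounded times, such as exponential ones, one may instead read the assumption as conditioning. The bound also holds under that reading.

**Corollary 2.** *Make no assumption on the sampling period. Let $G$ be the event that each of the first $k$ batches is fully delivered before the next one arrives. If $\Pr(G)>0$, then (7) holds with $\Pr(A_i(k)\ge x\mid G)$ on the left.*

*Proof:* See Appendix C. ∎

### D. PAoI Analysis for Short Sampling Period Case

For completeness, we record the companion bound. As in [7, Appendix F], the *short sampling period case* means that all queues are non-empty at every scheduling decision.

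**Theorem 2.** *In the short sampling period case, for $k\ge2$, $x>0$, and every $\theta$ with $z(1-\mu_i)<1$,*

$$
\Pr(A_i(k)\ge x)\le e^{-\theta(x-b)}\,\frac{z^2\mu_i}{1-z(1-\mu_i)} . \tag{8}
$$

*Proof:* See Appendix D. ∎

The geometric sum in that proof comes from [7]. However, [7, Theorem 2] has $z$ in place of $z^2$, because it omits the transmission of update $(i,k-1)$. The extra factor cannot be dropped. With unit transmission times, $b=1/2$, and $\mu_i=0.9$, we have $A_i(k)\ge2$ surely, whereas the printed bound at $x=2$ and $e^\theta=4$ equals $3/4$.

## IV. Consequence for Scheduling Weight Design

In the long sampling period case, Theorem 1 shows that a weight vector meets the targets $\Pr(A_i(k)\ge x_i)\le\epsilon_i$ whenever each source has some $\theta_i$ with

$$
e^{-\theta_i(x_i-b)}M_i(\theta_i)\le\epsilon_i . \tag{9}
$$

For a given $\theta_i$, this test takes a single one-dimensional integral, whereas (2) contains $2^{n-1}$ of them. The Randomized-L design of [7] avoids that cost by keeping only the term $\ell=n-1$ and approximating its integral by a Taylor expansion. Test (9) needs neither step.

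For example, with equal weights the substitution $u=1-e^{-s/n}$ gives

$$
M_i(\theta)=z\int_0^1(1-u+zu)^{n-1}\,du=\frac{z+z^2+\dots+z^n}{n},
$$

as expected for a uniformly random position in the batch.

## V. Conclusion

For long sampling periods, conditioning on one exponential clock gives the exact moment generating function of PAoI. The main bound of [7], with its factor $n$ restored, follows by expanding a product. The argument relies on each batch finding the system empty, and we make no claim of an unconditional guarantee between the long and short regimes.

## Appendix A: Proof of Theorem 1

Draw independent exponential clocks $\tau_1,\dots,\tau_n$ with rates $\mu_1,\dots,\mu_n$, independently of the transmission times, and serve batch $k$ in increasing order of the clocks. This realizes the policy. Indeed, clock $j$ is the smallest in a set $R$ with probability $\mu_j/\sum_{r\in R}\mu_r$, and by memorylessness the other clocks then start afresh.

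Batch $k$ arrives at time $S_i(k-1)+b$, finds the system empty, and is delivered before any further arrival. Hence

$$
A_i(k)-b=V_i(k)+\sum_{j\ne i}V_j(k)\,\mathbf 1\{\tau_j<\tau_i\}. \tag{10}
$$

Given $\tau_i=s$, the $n$ terms on the right are independent. The first has moment generating function $z$, and the term indexed by $j$ has $e^{-\mu_js}+z(1-e^{-\mu_js})$. Multiplying these and integrating against the density $\mu_ie^{-\mu_is}$ gives the first equality in (6). Markov's inequality then gives the first inequality in (7).

Now expand the product in (5), letting $Y$ be the set of factors in which the second summand is chosen:

$$
M_i(\theta)=\sum_{Y}z^{|Y|+1}\int_0^\infty\mu_ie^{-d_Ys}\prod_{j\in Y}\big(1-e^{-\mu_js}\big)\,ds\overset{(a)}{=}\sum_Yz^{|Y|+1}\frac{\mu_i}{d_Y}\,g(Y)\overset{(b)}{=}\frac1z\sum_{\ell=0}^{n-1}e^{f_i(\ell,n,\boldsymbol\mu)},
$$

where (a) substitutes $t=e^{-d_Ys}$ and (b) is definition (2). This proves (6). Since $z\ge1$, the last expression is at most $ne^{F_i(\theta)}$, which completes (7). ∎

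## Appendix B: Proof of Corollary 1

For each $\theta$, (7) gives

$$
-\frac1n\log\Pr(A_i(k)\ge nx')\ge\theta x'-\theta b'-\frac{F_i(\theta)+\log n}{n}.
$$

Take the lower limit in $n$ and then the supremum over $\theta$. Finally, $p_\ell\le1$ by Remark 1, so $F_i(\theta)\le(n+1)\Lambda(\theta)$ and $\bar f_i(\theta)\le\Lambda(\theta)$. ∎

## Appendix C: Proof of Corollary 2

We use Harris's inequality in the following form [12, Theorem 2.1]. If $E$ is an increasing event and $G$ a decreasing event in finitely many independent real random variables, then $\Pr(E\cap G)\le\Pr(E)\Pr(G)$.

By induction over the batches,

$$
G=\Big\{\sum_{j=1}^nV_j(m)\le b\ \text{ for all } m\le k\Big\}.
$$

So $G$ is decreasing in the transmission times and does not depend on the clocks. Let $Z$ be the right side of (10). On $G$ we have $A_i(k)-b=Z$, and for fixed clocks the event $\{Z\ge x-b\}$ is increasing in the transmission times. Applying Harris's inequality for fixed clocks and averaging over them gives

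$$
\Pr(A_i(k)\ge x\mid G)\le\Pr(Z\ge x-b).
$$

The calculation $\mathbb E[e^{\theta Z}]=M_i(\theta)\le ne^{F_i(\theta)}$ in Appendix A does not involve $b$, so Markov's inequality finishes the proof. ∎

## Appendix D: Proof of Theorem 2

Update $(i,k-1)$ waits at most $b$, since otherwise it would have been replaced. From the start of its transmission until $D_i(k)$, the BS sends without idling that update, some number $L$ of packets from other sources, and update $(i,k)$.

All queues are non-empty at every decision, so $\Pr(L=\ell)=\mu_i(1-\mu_i)^\ell$, independently of the transmission times. Therefore

$$
\mathbb E\big[e^{\theta(A_i(k)-b)}\big]\le\sum_{\ell\ge0}\mu_i(1-\mu_i)^\ell z^{\ell+2}=\frac{z^2\mu_i}{1-z(1-\mu_i)},
$$

and Markov's inequality gives (8). ∎
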